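# Detection limits of globally pooled convolutional networks for changes and events in time series

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines the weakest changes that a convolutional neural network (CNN) with global sum and max pooling can detect in a window of $T$ independent observations. Let $R$ be the receptive field, and let $H$ count the max-pooled features and the units of the head. Our lower bounds hold for all widths, depths and weights of the convolutional layers, and hence for every training method. For heads of moderate size, the smallest detectable change in mean or volatility has order $(TR)^{-1/4}$, against $T^{-1/2}$ for classical tests. For a fixed head, the smallest detectable change in slope has order $T^{-1}R^{-1/2}$ up to a logarithmic factor, against $T^{-3/2}$. For transient events of duration between $R$ and $\sqrt{TR}$, we obtain the exact constant. The boundary is that of Ingster, Donoho and Jin, as though the event had been cut into pieces of length $R$ and scattered at random. Attaining the classical change-point rates requires $RH$ to be at least of order $T$. For a change in mean, this is also sufficient up to logarithmic factors.

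## 1. Introduction

A detector for abnormal dynamics is judged by the weakest departure that it can separate from noise. For classical statistics this limit is well understood. In a window of length $T$, a change away from the endpoints is detectable at size $T^{-1/2}$ if it affects the mean or variance, and at size $T^{-3/2}$ if it affects the slope. A transient shift of duration $\ell\ll T$ is detectable at height $\sqrt{2\log(T/\ell)/\ell}$ (Arias-Castro et al., 2005; Chan and Walther, 2013). Each limit is attained by a statistic designed for that departure.

Neural classifiers offer a single replacement for these statistics. Li et al. (2024) represent CUSUM tests by ReLU networks and bound the error of the learned classifier. Xu and Fryzlewicz (2026) ask for one lean architecture that covers many statistics, and propose a CNN with global sum and max pooling followed by a ReLU head. They show that this class contains or approximates six classical rules, and they derive an oracle inequality. Their construction for the slope change rule uses $2(T-4)$ branches with kernels of length $T$, whereas their fitted network has three blocks with kernels of size three. This leaves open whether a CNN with a short receptive field and a small head can be as powerful as the statistics it replaces.

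The difficulty that CNNs have with non-local tasks and coarse temporal position has been discussed by Stabinger et al. (2021) and Uribarri (2026). Betken et al. (2026) prove a central limit theorem for the pooled output of a fixed network with stationary input. We are not aware of an earlier detection boundary for the whole class. Such a result must allow the weights to depend arbitrarily on $T$, so a Gaussian approximation is unavailable. Nor can it rest on a loss of information through pooling. The unordered collection of overlapping patches almost surely determines a continuously distributed series, and a sufficiently large head can reassemble it.

This paper makes three contributions. First, we find the detection rate of globally pooled CNNs for changes in mean and volatility, and for changes in slope up to a factor $\sqrt{\log(T/R)}$. Second, we bound their response to a transient event with an arbitrary distribution, and deduce the exact boundary for a Gaussian shift. Third, we identify the architecture size at which the classical rate for a change in mean becomes attainable. Table 1 summarises the rates.

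*Table 1: Smallest detectable signal for a CNN with receptive field $R$ and a small head. The conditions on the head and the function $\rho^*$ are given in Section 3.*

| Departure | Unrestricted test | Globally pooled CNN |
|---|---|---|
| Change in mean or volatility | $T^{-1/2}$ | $(TR)^{-1/4}$ |
| Change in slope | $T^{-3/2}$ | $T^{-1}R^{-1/2}$, up to $\sqrt{\log(T/R)}$ |
| Shift of duration $\ell=R(T/R)^{1-\beta}$, $\frac12<\beta<1$ | $\sqrt{2\log(T/\ell)/\ell}$ | $\sqrt{2\rho^*(\beta)\log(T/R)/R}$ |

The change-point bounds use communication complexity. Simulating threshold units by communication goes back to Nisan (1993). The cost of detecting weak correlation between two parties was determined by Chakrabarti and Regev (2012), Hadar et al. (2019) and Girish et al. (2023). Our steps are to express the order of the data as a chain of signs shared by two parties, and to decompose that chain exactly into independent pairs. The bound for transient events uses a separate anti-concentration argument.

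Section 2 sets out the detection problems and the classifier class. Section 3 states the results, and Section 4 discusses their scope. All proofs appear in the Supplementary Material.

## 2. Methodology

### 2.1 Detection problems

Let $\mathbf X=(X_1,\ldots,X_T)$ be a window and let $h(\mathbf X)\in\{0,1\}$ be a classifier. Given families $\mathcal P_0$ and $\mathcal P_1$ of laws without and with an event, define
$$
\operatorname{risk}(h)=\sup_{P\in\mathcal P_0}\mathbb E_Ph+\sup_{P\in\mathcal P_1}\mathbb E_P(1-h).
$$
A classifier that ignores the data has risk one. We consider three settings.

**Assumption 1 (Change in mean or volatility).** The observations are independent, with $X_t\sim N(\theta_t,1)$ in the mean model and $X_t\sim N(0,1+\theta_t)$ in the volatility model, where $|\theta_t|\le1/2$. Under $\mathcal P_0$, $\theta_t$ is constant. Under $\mathcal P_1$, it equals $\theta_L$ for $t\le\tau$ and $\theta_R$ for $t>\tau$, where $\tau\in[T/4,3T/4]$ and $|\theta_L-\theta_R|\ge\delta$.

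**Assumption 2 (Change in slope).** We have $X_t=a+bt+b'(t-\tau)_++\varepsilon_t$ with independent $N(0,1)$ errors and $\tau\in[T/4,3T/4]$. Under $\mathcal P_0$, $b'=0$. Under $\mathcal P_1$, $|b'|\ge\kappa$.

**Assumption 3 (Transient shift).** Under $\mathcal P_0$, the observations are independent $N(0,1)$ variables. Under $\mathcal P_1$, the constant $\delta>0$ is added on an unknown interval of length $\ell$.

Comparing the first and last quarters of the window attains the rates $\delta\asymp T^{-1/2}$ and $\kappa\asymp T^{-3/2}$ in the first two settings.

### 2.2 Globally pooled classifiers

Extend the window by a padding symbol, $X_t=*$ for $t\notin\{1,\ldots,T\}$. The *patches* are $\mathbf X_{[t]}=(X_t,\ldots,X_{t+R-1})$ for $2-R\le t\le T$. A *local score of period $p$* is a sequence of measurable functions $g_t$ of a patch with $g_{t+p}=g_t$. It defines the *sum feature* and the *max feature*
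$$
\sum_t g_t(\mathbf X_{[t]}),\qquad \max_t g_t(\mathbf X_{[t]}).
$$
In a max feature, $g_t$ may take the value $-\infty$, provided that the maximum is finite.

**Definition 1.** The class $\mathcal C(T,R,H)$ consists of the classifiers $\mathbb I\{f>0\}$, where $f$ is the output of a feedforward ReLU network with $D$ hidden units, applied to finitely many sum features and $m$ max features. The local scores have a common period $p\le R$, and $D+m+1\le H$.

The number of sum features, the complexity of the local scores and the magnitudes of the weights are unrestricted.

A network in Definition 1 of Xu and Fryzlewicz (2026) belongs to this class when $R$ bounds both the receptive fields of its branches and the least common multiple of their total strides. Positions that a branch skips receive the score $0$ in a sum and $-\infty$ in a maximum. Max features that the head does not use are not counted. Our class also permits zero padding, dilation, residual connections, arbitrary convolutional activations and batch normalisation with stored statistics.

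All lower bounds below hold over this larger class. All upper bounds use networks of the form proposed by Xu and Fryzlewicz, which we call *ReLU CNNs*.

Fix $\alpha\in(0,1)$. Let $\delta^*(T,R,H)$ and $\kappa^*(T,R,H)$ be the infima of the signal sizes at which some member of $\mathcal C(T,R,H)$ has risk at most $\alpha$ under Assumptions 1 and 2, respectively. Throughout,
$$
n=T/R,\qquad \Lambda=\log\{e+T/(RH)\}.
$$
The positive constants $c$ and $C$ may change between occurrences. They are absolute unless a subscript indicates otherwise.

## 3. Detection boundaries and risk bounds

### 3.1 Changes in mean and volatility

Our first result is a lower bound for every finite $T$, together with a matching construction.

**Theorem 1 (Detection rate for mean and volatility).** *Suppose Assumption 1 holds, in either model.*

*(i) For every $\delta\in(0,1]$ and $h\in\mathcal C(T,R,H)$,*
$$
\operatorname{risk}(h)\ge1-C\delta^2\sqrt{TR}-C\delta\Lambda\sqrt{RH}.
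$$

*(ii) If $2\le R\le T/20$ and $T\ge C_\alpha$, some ReLU CNN in $\mathcal C(T,R,C\log T)$ has risk at most $\alpha$ whenever $\delta\ge C_\alpha(TR)^{-1/4}$.*

*Consequently, under the conditions of (ii) and for $C\log T\le H\le\sqrt n/\log^2n$,*
$$
c_\alpha(TR)^{-1/4}\le\delta^*(T,R,H)\le C_\alpha(TR)^{-1/4}.
$$

Theorem 1 says that the best such CNN performs like a classical test on $\sqrt{TR}$ observations. For example, the fully convolutional network of Wang et al. (2017), with kernels of sizes 8, 5 and 3, has $R=14$ and $H=1$. However many channels it is given, it cannot detect a change of size $o(T^{-1/4})$.

### 3.2 Trends and changes in slope

For trends, a stronger statement holds. Below a certain amplitude, the network responds only to the histogram of the trend.

**Theorem 2 (Rearrangement bound and detection rate for slope).**

*(i) For $F:[0,1]\to\mathbb R$, let $P_F$ be the law of $X_t=F(t/T)+\varepsilon_t$ with independent $N(0,1)$ errors. If $F$ and $G$ are $A$-Lipschitz and have the same distribution under Lebesgue measure, then every $h\in\mathcal C(T,R,H)$ satisfies*
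$$
|\mathbb E_{P_F}h-\mathbb E_{P_G}h|\le CA\sqrt{RH\Lambda}.
$$

*(ii) Under Assumption 2, for $3\le R\le T/20$ and $H\ge3$,*
$$
\frac{c_\alpha}{T\sqrt{RH\Lambda}}\le\kappa^*(T,R,H)\le\frac{C_\alpha}{T\sqrt R}.
$$

The window length enters part (i) only through a logarithm. A rising line, a falling line, a linear peak and a linear valley with the same range are all indistinguishable when their amplitude is $o\{(RH\Lambda)^{-1/2}\}$. Classical tests separate them at amplitude of order $T^{-1/2}$.

### 3.3 Transient events

We next allow an event with any distribution, such as a volatility burst or an explosive autoregressive episode. Let $X_1,\ldots,X_T$ be independent with any common law, and let $I\subseteq[R,T-R+1]$ be an interval of $\ell\ge R$ indices. Let $Z=(Z_t)_{t\in I}$ be any random vector independent of $\mathbf X$. Write $\mathbf X^Z$ for the window in which $X_I$ is replaced by $Z$.

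For $\eta\in(0,1]$, call an interval $K\subseteq I$ a *fragment* if $|K|\le(1+\eta)R$. Define
$$
\gamma=\sup\bigl\{\mathbb E\psi(Z_K):\ K\text{ a fragment},\ 0\le\psi\le1,\ \mathbb E\psi(X_K)^2\le1/n\bigr\}.
$$
Thus $\gamma$ measures how well a single fragment stands out among $n$ pieces of background.

**Theorem 3 (Response to an arbitrary event).** *If $h$ is as in Definition 1, with $D$ hidden units and $m$ max features, then*
$$
\mathbb P\{h(\mathbf X)\ne h(\mathbf X^Z)\}\le C_\eta\,2^D(m+1)\,(\gamma\ell/R)^{1/3}.
$$

For Gaussian shifts, this bound identifies the boundary exactly. Define
$$
\rho^*(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
$$

**Theorem 4 (Exact boundary for a transient shift).** *Suppose Assumption 3 holds. Fix $\beta\in(1/2,1)$ and $r>0$. Let $n=T/R\to\infty$, with $\ell/R=n^{1-\beta+o(1)}$ and $\delta=\sqrt{2r\log n/R}$.*

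*(i) If $r<\rho^*(\beta)$, every sequence of classifiers as in Definition 1 with $2^D(m+1)=n^{o(1)}$ has risk at least $1-o(1)$.*

*(ii) If $r>\rho^*(\beta)$, a ReLU CNN with receptive field $R$, two channels, sum pooling and an affine head has risk $o(1)$.*

The function $\rho^*$ is the boundary of Ingster (1997) and Donoho and Jin (2004) for $n^{1-\beta}$ shifted means placed at random among $n$ Gaussian variables. Contiguity of the event beyond the receptive field therefore does not improve even the constant. Compared with a scan statistic, the required value of $\delta^2$ is larger by the asymptotic factor $\rho^*(\beta)\ell/(\beta R)$.

### 3.4 Architecture size needed for the classical rates

Finally, we show that a large head can compensate for a short receptive field, and determine how large it must be.

**Theorem 5 (Necessary and sufficient size).**

*(i) Suppose $RH/T\to0$, and fix $K>0$. Every sequence of classifiers in $\mathcal C(T,R,H)$ has risk at least $1-o(1)$ under Assumption 1 with $\delta=KT^{-1/2}$, and under Assumption 2 with $\kappa=KT^{-3/2}$.*

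*(ii) If $2\le R\le T/20$ and $T\ge C_\alpha$, some ReLU CNN in $\mathcal C(T,R,H)$ with $RH\le CT\log^CT$ has risk at most $\alpha$ in the mean model whenever $\delta\ge C_\alpha T^{-1/2}$.*

Theorem 5 gives a negative answer to the question in the introduction. Within globally pooled CNNs, either the receptive field or the size $H$ must be at least of order $\sqrt T$ to attain the classical rates.

**Remark 1.** Each lower bound compares one null law with one alternative law, neither of which depends on the classifier. If these are the two equally likely classes, then below the boundary every trained network has error at least $1/2-o(1)$, whatever the training sample size. The lower bounds in Theorems 1, 2 and 5 also hold if each window is first standardised by its mean, variance, minimum or maximum, since the proof of Theorem S.1 conditions on these quantities.

## 4. Conclusion

This paper has identified the statistical cost of global pooling. The cost is polynomial in $T/R$ for each of the departures considered, and it cannot be removed by more channels or more training data. It can be removed by changing the pooling. In the mean model, separate sums over the first and last quarters attain the classical rate with $R=1$. This gives theoretical support to position-dependent pooling, such as the weighted layer of Betken et al. (2026).

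Several questions remain. First, we have not determined the rate in Theorem 1 for heads of size between about $\sqrt{T/R}$ and $T/R$, and Theorem 2 leaves a logarithmic gap for fixed heads. Second, the lower bounds assume independent noise. They apply to independent returns and to trends observed with error, but not to the levels of a random walk. Third, they exclude layers that feed whole-window statistics back into the convolutions, such as the normalisation layers studied by Tian (2026). The bounds concern long windows, and do not constrain the empirical results that Xu and Fryzlewicz (2026) obtain with windows of 80 observations.

## References

Agrawal, R. (2020). Coin theorems and the Fourier expansion. *Chicago Journal of Theoretical Computer Science*.

Arias-Castro, E., D. L. Donoho, and X. Huo (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory 51*, 2402–2425.

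Batcher, K. E. (1968). Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 307–314.

Betken, A., G. Micali, and J. Schmidt-Hieber (2026). Central limit theorems for the outputs of fully convolutional neural networks with time series input. arXiv:2603.29612.

Broder, A. Z. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 21–29.

Chakrabarti, A. and O. Regev (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing 41*, 1299–1317.

Chan, H. P. and G. Walther (2013). Detection with the scan and the average likelihood ratio. *Statistica Sinica 23*, 409–428.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics 32*, 962–994.

Dyer, M., A. Frieze, and S. Suen (1994). The probability of unique solutions of sequencing by hybridization. *Journal of Computational Biology 1*, 105–110.

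Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 9*, 290–308.

Girish, U., M. Sinha, A. Tal, and K. Wu (2023). Fourier growth of communication protocols for XOR functions. arXiv:2307.13926.

Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz (2019). Communication complexity of estimating correlations. *ACM Symposium on Theory of Computing*.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics 6*, 47–69.

Li, J., P. Fearnhead, P. Fryzlewicz, and T. Wang (2024). Automatic change-point detection in time series via deep learning. *Journal of the Royal Statistical Society, Series B 86*, 273–285.

Nisan, N. (1993). The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, Volume 1.

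Stabinger, S., D. Peer, and A. Rodríguez-Sánchez (2021). Arguments for the unsuitability of convolutional neural networks for non-local tasks. arXiv:2102.11944.

Tian, Q. (2026). Beyond receptive fields: sequence-pooled normalization can supply most of a sequence labeler's context. arXiv:2608.18576.

Uribarri, G. (2026). ROMAN: A multiscale routing operator for convolutional time series models. arXiv:2604.02577.

Wang, Z., W. Yan, and T. Oates (2017). Time series classification from scratch with deep neural networks: A strong baseline. *International Joint Conference on Neural Networks*.

Wyllie, J. C. (1979). *The Complexity of Parallel Computations*. PhD thesis, Cornell University.

Xu, C. and P. Fryzlewicz (2026). A convolutional framework for detecting event-driven dynamics in energy price series. arXiv:2609.00402.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks 94*, 103–114.

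---

# Supplementary material

Section S.1 proves an inequality for exchanges of blocks. Section S.2 proves Theorems 1–5. We write $\operatorname{TV}$ for total variation distance and use two consequences of Pinsker's inequality:
$$
\operatorname{TV}\{N(\mu,I),N(\mu',I)\}\le\|\mu-\mu'\|_2,\qquad
\operatorname{TV}(Q,P)^2\le\log\{1+\chi^2(Q\|P)\}. \tag{S.1}
$$

## S.1 An exchange inequality

### S.1.1 Weakly correlated pairs

Let $\xi$ and $\zeta$ take finitely many values. Call $h(\xi,\zeta)\in\{0,1\}$ *$K$-decomposable* if it is computed by a decision tree of depth at most $K$ whose tests have the form $a(\xi)>b(\zeta)$. The real functions $a$ and $b$ may depend on the node.

The next lemma adapts the communication bounds of Hadar et al. (2019) and Girish et al. (2023) to such trees. We give a direct proof. Its last step is the interpolation used by Agrawal (2020).

**Lemma S.1.** *Let $(x_j,y_j)$, $j\le N$, be independent pairs of uniform signs with $\mathbb Ex_jy_j=\rho_j$, where $|\rho_j|\le\bar\rho\le1/2$. Let $\xi=(x,\xi')$ and $\zeta=(y,\zeta')$, where $\xi'$, $\zeta'$ and $(x,y)$ are independent. If $h$ is $K$-decomposable, then*
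$$
|\mathbb E_\rho h-\mathbb E_0h|\le C\bar\rho\sqrt K.
$$

*Proof. Step 1: a partition of small entropy.* Take all $\rho_j=0$, so that $\xi$ and $\zeta$ are independent, also conditionally on any product set. To evaluate a test on the current product set, take a conditional median $z$ of $a(\xi)$. Split the set into at most nine product sets according to the signs of $a-z$ and $b-z$.

The test is settled unless the two signs are equal and nonzero. By independence, this has conditional probability at most $1/2$. In that case we repeat on the smaller set. The process terminates, and the whole tree needs at most $2K$ splits on average. We obtain a partition $\Pi$ into product sets on which $h$ is constant. By the chain rule, its entropy satisfies $\operatorname{Ent}(\Pi)\le2K\log9$.

*Step 2: first-order coefficients.* We claim that
$$
\sum_j|\mathbb E_0(hx_jy_j)|\le C\sqrt K. \tag{S.2}
$$
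After changing the signs of some $x_j$, we may assume that all the expectations are nonnegative. Realise $x$ and $y$ as the signs of independent standard Gaussian vectors $G$ and $G'$. Given $\Pi$, these vectors are independent, with means $\mu,\mu'$ and positive definite covariance matrices $\Sigma,\Sigma'$. Applying $z\ge1+\log z$ to the eigenvalues of $\Sigma\Sigma'$ gives
$$
\operatorname{Var}(\langle G,G'\rangle\mid\Pi)\ge\operatorname{tr}(\Sigma\Sigma')\ge N+\log\det\Sigma+\log\det\Sigma'.
$$
The Gaussian law maximises entropy for a given covariance. Hence $\frac12\mathbb E\log\det\Sigma\ge-I(G;\Pi)\ge-\operatorname{Ent}(\Pi)$, and likewise for $\Sigma'$. Since $\mathbb E\langle G,G'\rangle^2=N$,
$$
\mathbb E\langle\mu,\mu'\rangle^2=N-\mathbb E\operatorname{Var}(\langle G,G'\rangle\mid\Pi)\le4\operatorname{Ent}(\Pi).
$$
Moreover, $\mu=\sqrt{2/\pi}\,\mathbb E(x\mid\Pi)$ and $\mu'=\sqrt{2/\pi}\,\mathbb E(y\mid\Pi)$. Therefore $\mathbb E_0(h\langle x,y\rangle)=\frac\pi2\mathbb E(h\langle\mu,\mu'\rangle)\le C\sqrt K$, which is (S.2).

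*Step 3: interpolation.* For $s\in[0,1]$, generate the correlations $s\rho_j$ as follows. With probability $s|\rho_j|$, tie pair $j$ by setting $y_j=\operatorname{sign}(\rho_j)x_j$. Otherwise leave its entries independent. Let $\mathcal T$ record the tied indices and their values. Differentiating the density $\prod_j(1+s\rho_jx_jy_j)$ gives
$$
\frac{d}{ds}\mathbb E_{s\rho}h=\mathbb E\sum_{j\text{ untied}}\frac{\rho_j}{1-s|\rho_j|}\,\mathbb E(hx_jy_j\mid\mathcal T).
$$
Given $\mathcal T$, (S.2) applies to the untied pairs. The derivative is thus at most $C\bar\rho\sqrt K$ in absolute value, and integration proves the lemma. ∎

### S.1.2 Exchanging blocks

Let $h\in\mathcal C(T,R,H)$ have a period that divides $R$. Cut the padded window into blocks $B_i=(X_{(i-1)R+1},\ldots,X_{iR})$ for $0\le i\le\lceil n\rceil+1$. Call a block *complete* if it contains no padding. Under $P$, suppose that the blocks are independent and that complete blocks have positive densities $p_i$.

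Let $\iota$ be an involution of the block indices that moves only complete blocks. Call $i\le\lceil n\rceil$ a *break* if $\iota(i+1)\ne\iota(i)+1$, and let $J$ be the number of breaks. Number the exchanged pairs $k=1,\ldots,N$ in increasing order of their smaller index. If pair $k$ is $\{i,j\}$, set
$$
b_k=\tanh\left\{\frac12\log\frac{p_i(B_i)p_j(B_j)}{p_i(B_j)p_j(B_i)}\right\}.
$$
Let $P^\iota$ be the law after all pairs are exchanged. Let $\bar P$ be the law after each pair is exchanged independently with probability $1/2$.

**Theorem S.1 (Exchange inequality).** *For $\lambda>0$, put*
$$
\epsilon(\lambda)=\lambda\sqrt{H+J}+\Bigl\{\sum_k\mathbb E(|b_k|-\lambda)_+^2\Bigr\}^{1/2}.
$$
*Then*
$$
|\mathbb E_Ph-\mathbb E_{P^\iota}h|\le C\epsilon(\lambda), \tag{S.3}
$$
$$
|\mathbb E_Ph-\mathbb E_{\bar P}h|\le C\epsilon(\lambda)+C\Bigl(\sum_{k<N}\mathbb Eb_k^2\,\mathbb Eb_{k+1}^2\Bigr)^{1/2}. \tag{S.4}
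$$

*Proof.* We may assume $\lambda\le1/18$, since the bounds are otherwise trivial. Condition on the unmoved blocks and on the unordered contents of each pair. These have the same law under $P$, $P^\iota$ and $\bar P$.

Let $s_k\in\{-1,1\}$ record whether pair $k$ is in lexicographic order. The $s_k$ are conditionally independent. Their means under the three laws are $\bar s_k$, $-\bar s_k$ and $0$, where $|\bar s_k|=|b_k|$. By (S.1), clipping these means to $[-\lambda,\lambda]$ changes the conditional law by at most $C\{\sum_k(|b_k|-\lambda)_+^2\}^{1/2}$ in total variation. By Jensen's inequality, this has average at most $C\epsilon(\lambda)$. From now on the means are clipped.

*Step 1: two parties.* Take an independent uniform sign $u_1$, and define $u_2,\ldots,u_{N+1}$ by $s_k=u_ku_{k+1}$. Let $\xi$ and $\zeta$ collect the $u_k$ with odd and even indices, respectively. We show that $h$ is $(H+4J)$-decomposable.

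Group the patches by the block in which they start. Each feature is then a sum or maximum of terms $\Gamma(B_i,B_{i+1})$, where $\Gamma$ does not depend on $i$. The terms at breaks involve at most $2J$ signs $s_k$, which can be read with $4J$ tests.

Suppose $i$ is not a break. Then either $B_i$ and $B_{i+1}$ are both unmoved, or they belong to consecutive pairs $k$ and $k+1$. In the second case $\iota(i)$ is not a break either. Reversing both $s_k$ and $s_{k+1}$ interchanges the terms
$$
\Gamma(B_i,B_{i+1})\quad\text{and}\quad\Gamma(B_{\iota(i)},B_{\iota(i)+1}).
$$
Their sum and maximum therefore depend only on $s_ks_{k+1}=u_ku_{k+2}$. This is a function of $\xi$ alone or of $\zeta$ alone.

After the first $4J$ tests, each sum feature has the additive form $a(\xi)+b(\zeta)$, and each max feature has the form $\max\{a(\xi),b(\zeta)\}$. Any value $-\infty$ can be replaced by a sufficiently negative number. One test for each max feature makes it additive too. Now visit the hidden units in order, and then the output. Given the earlier answers, each preactivation is additive, so one test decides whether it is positive. This uses at most $4J+m+D+1$ tests in total.

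*Step 2: the chain is a mixture of matchings.* Write $\bar s_{vw}=\prod_{v\le k<w}\bar s_k$. Products of an odd number of the $u_v$ have mean zero. For $v_1<\cdots<v_{2q}$,
$$
\mathbb E(u_{v_1}\cdots u_{v_{2q}})=\prod_{j=1}^q\bar s_{v_{2j-1}v_{2j}}. \tag{S.5}
$$
We construct the same law in another way. Label each site $1,\ldots,N+1$ independently and uniformly as *open*, *pass* or *close*. Call $v<w$ *matched* if $v$ is labelled open, $w$ is labelled close, and all sites between them are labelled pass. This has probability $3^{-(w-v+1)}$, and different matched pairs span disjoint intervals.

Given the labels, draw each matched pair independently as two uniform signs with correlation
$$
\rho_{vw}=3^{w-v+1}\bar s_{vw},\qquad|\rho_{vw}|\le3(3\lambda)^{w-v}\le9\lambda\le1/2.
$$
Give all other sites independent uniform signs. The conditional mean of $u_{v_1}\cdots u_{v_{2q}}$ vanishes unless $(v_1,v_2),\ldots,(v_{2q-1},v_{2q})$ are all matched. These $q$ events are independent, so averaging over the labels gives (S.5). Odd products again have mean zero. The mixture therefore has exactly the law of $u$.

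*Step 3: removing dependence between the parties.* Let $Q$ be the mixture obtained by setting $\rho_{vw}=0$ whenever $w-v$ is odd. Given the labels, these are the only pairs with one entry in $\xi$ and the other in $\zeta$. By Lemma S.1, passing to $Q$ changes the mean of $h$ by at most $C\lambda\sqrt{H+J}$. Each remaining correlation contains an even number of factors $\bar s_k$. Thus $Q$ is unchanged when all the $\bar s_k$ change sign, which proves (S.3).

Under $Q$, (S.5) holds when every $v_{2j}-v_{2j-1}$ is even, and all other nonempty products have mean zero. Parseval's identity gives
$$
1+\chi^2(Q\|\text{uniform})\le\prod_{v<w,\ w-v\text{ even}}(1+\bar s_{vw}^2)\le\exp\Bigl(2\sum_{k<N}b_k^2b_{k+1}^2\Bigr).
$$
The uniform law corresponds to $\bar P$. Apply (S.1), and average over the conditioning using Jensen's inequality and the independence of the $b_k$. This proves (S.4). ∎

## S.2 Proofs of Theorems 1–5

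In the lower bounds of Theorems 1 and 2, we enlarge $R$ to a multiple of the period in $[R,2R)$. This affects only the constants and makes Theorem S.1 applicable.

### S.2.1 Proof of Theorem 1 (mean and volatility)

*Proof of (i).* Put $a=\delta\sqrt R$. We may assume $a\le1$. Let $P_0$ have $\theta_t=0$, and let $P$ have $\tau=T/2$ and $\theta_L=-\theta_R=\delta/2$. Exchange, in order, the first $N$ complete blocks of the left segment with the first $N$ of the right segment, taking $N$ as large as possible. Then $J\le4$, $N\le n$, and at most $CR$ observations are unmoved.

Let $\varphi(x)=x$ in the mean model and $\varphi(x)=x^2$ in the volatility model. For exchanged blocks with entries $X_t$ and $X_t'$, the Gaussian densities give
$$
|b_k|\le\delta\Bigl|\sum_{t=1}^R\{\varphi(X_t)-\varphi(X_t')\}\Bigr|.
$$
The summands are independent, have mean $\delta$, and have bounded sub-exponential norms. Since $R\delta^2\le a$, Bernstein's inequality yields $\mathbb P(|b_k|>az)\le Ce^{-cz}$ for $z>0$. Hence
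$$
\mathbb Eb_k^2\le Ca^2,\qquad\mathbb E(|b_k|-\lambda)_+^2\le Ca^2e^{-c\lambda/a}.
$$
Take $\lambda=a\Lambda/c$ and note that $ne^{-\Lambda}\le H$. By (S.4),
$$
|\mathbb E_Ph-\mathbb E_{\bar P}h|\le Ca\Lambda\sqrt H+Ca^2\sqrt n. \tag{S.6}
$$

It remains to compare $\bar P$ with $P_0$. Let $f_\theta$ be the density of one observation, and set $L(\theta,\theta')=\int f_\theta f_{\theta'}/f_0$. This equals $e^{\theta\theta'}$ in the mean model and $(1-\theta\theta')^{-1/2}$ in the volatility model. With $d=\delta/2$, each symmetrised pair contributes to $1+\chi^2(\bar P\|P_0)$ the factor
$$
\tfrac12\{L(d,d)^{2R}+L(d,-d)^{2R}\}\le\cosh(2Rd^2)\,e^{CRd^4}\le e^{Ca^4}.
$$
Each unmoved observation contributes at most $e^{\delta^2}$. By (S.1), $\operatorname{TV}(\bar P,P_0)\le C(a^2\sqrt n+a)$. Combining this with (S.6) proves (i), since $a^2\sqrt n=\delta^2\sqrt{TR}$.

*Proof of (ii).* Let $q=\lfloor R/2\rfloor$ and $N=\lfloor T/(2q)\rfloor\ge20$. Let $A_i$ and $A_i'$ be the averages of $\varphi(X_t)$ over the two halves of the $i$th block of length $2q$. With bars denoting averages over $i$, set
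$$
W=\frac1N\sum_iA_iA_i'-\bar A\bar A'=\frac1{N^2}\sum_{i<j}(A_i-A_j)(A_i'-A_j').
$$
Write $\delta_0=|\theta_L-\theta_R|$, with $\delta_0=0$ under the null. Then $\mathbb EW=0$ under the null. Under the alternative, every term in the last sum has nonnegative mean, and at least $N/8$ blocks lie on each side of $\tau$. Thus $\mathbb EW\ge\delta_0^2/64$.

The $2N$ averages are independent with variances at most $v=C/R$. Also, $NW$ is the inner product of the centred vectors $(A_i-\bar A)$ and $(A_i'-\bar A')$, whose means have squared norm at most $N\delta_0^2$. It follows that
$$
\operatorname{Var}W\le\frac{2v\delta_0^2+v^2}{N}\le C\Bigl(\frac{\delta_0^2}T+\frac1{TR}\Bigr).
$$
By Chebyshev's inequality, thresholding $W$ at a large multiple of $(TR)^{-1/2}$ has risk at most $\alpha/2$ for $\delta\ge C_\alpha(TR)^{-1/4}$. The same holds if $W$ is computed with error at most $1/T$.

A ReLU network with $O\{\log(B/\epsilon)\}$ units approximates multiplication on $[-B,B]^2$ within $\epsilon$, for $B\ge2$ and $\epsilon\le1/2$ (Yarotsky, 2017). Use layers with kernel size one to approximate $\varphi$. Follow them by a layer with kernel size and stride $2q$ that forms $A_i$ and $A_i'$ through their positive and negative parts. Further layers with kernel size one approximate $A_iA_i'$. After sum pooling, the head needs only the product $\bar A\bar A'$.

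On the event $\max_t|X_t|\le T$, this computes $W$ within $1/T$ using $O(\log T)$ hidden units in the head. The probability of this event tends to one uniformly, which proves (ii).

If $H\le\sqrt n/\log^2n$, then $\Lambda\sqrt{RH}\le C(TR)^{1/4}$. The final assertion now follows from (i) and (ii). ∎

### S.2.2 Proof of Theorem 2 (rearrangements and slope)

*Proof of (i).* Put $a=A\sqrt R$. We may assume $0<a\le1$. We may also assume $n\ge1$, since otherwise (S.1) and $\|F-G\|_\infty\le A$ give the result. Let $F^*$ be the nondecreasing rearrangement of $F$. Since $F^*=G^*$, it suffices to compare $F$ with $F^*$.

The *cells of level $j$* are the intervals $((k-1)2^{-j},k2^{-j}]$. A *level $j$ arrangement* is a function obtained from $F$ by permuting these cells through translations. It is $A$-Lipschitz on each cell.

*Step 1: one involution.* Let $2^j\le n$. Suppose that two level $j$ arrangements $F'$ and $F''$ differ by an involution of cells, and that $\|F'-F''\|_\infty\le CA2^{-j}$. We claim that
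$$
|\mathbb E_{P_{F'}}h-\mathbb E_{P_{F''}}h|\le Ca2^{-j/2}\sqrt{H\Lambda}. \tag{S.7}
$$
After rescaling time by $T$, each cell contains at least $q=\lfloor2^{-j}n\rfloor-1$ complete blocks. Let $\iota$ exchange, in order, the first $q$ complete blocks of each exchanged pair of cells. Then $J\le2^{j+1}$.

The translation of the blocks differs from that of their cells by at most $R$ indices. On exchanged blocks, the mean vectors of $P_{F'}^\iota$ and $P_{F''}$ therefore differ by at most $A/n$ in each coordinate. Elsewhere they differ at no more than $2^{j+1}R$ indices, and by at most $CA2^{-j}$. By (S.1),
$$
\operatorname{TV}(P_{F'}^\iota,P_{F''})\le an^{-1/2}+Ca2^{-j/2}\le Ca2^{-j/2}.
$$

The mean vectors of the blocks in pair $k$ are at Euclidean distance $d_k\le d=Ca2^{-j}$. The log likelihood ratio in $b_k$ has law $N(d_k^2,2d_k^2)$. As $d\le C$, we obtain $\mathbb P(|b_k|>dz)\le Ce^{-cz^2}$. Taking $\lambda=Cd\sqrt\Lambda$ gives $\epsilon(\lambda)\le Cd\sqrt{(H+2^j)\Lambda}$. Now (S.3) proves (S.7).

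*Step 2: sorting one level.* Set $F_0=F$. We construct level $j$ arrangements $F_j$ whose cell averages are nondecreasing. Let $z_1^*\le\cdots\le z_{2^j}^*$ be the sorted averages of $F$ at level $j$. Monotone rearrangement is a contraction in the supremum norm, so the step function with these values is within $A2^{-j}$ of $F^*$. Any such $F_j$ thus satisfies
$$
\|F_j-F^*\|_\infty\le2A2^{-j}. \tag{S.8}
$$
Given $F_{j-1}$, let $z_k$ be its averages on the cells of level $j$. By (S.8) at level $j-1$, we have $|z_k-z_k^*|\le w$, where $w=5A2^{-j}$.

Sort the cells by their averages in two rounds. In the first, sort within each group of positions $\{k:z_k^*\in[4wl,4w(l+1))\}$, $l\in\mathbb Z$. In the second, use the same intervals shifted by $2w$.

We check the outcome by the zero–one principle for sorting. Fix $x$, and mark the cells whose average exceeds $x$. Positions with $z_k^*\le x-w$ form an unmarked initial segment. Those with $z_k^*>x+w$ form a marked final segment. Sorting within groups preserves both properties. In at least one of the two rounds, all remaining positions belong to one group. From then on, all unmarked cells precede all marked cells. Since $x$ is arbitrary, the outcome is sorted, and we call it $F_j$.

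The two preserved properties also show that $|z_k-z_k^*|\le w$ still holds after the first round. In each round, the averages within a group therefore differ by at most $6w$. Every permutation of a group is a product of two involutions of that group. Hence $F_j$ is reached from $F_{j-1}$ by four involutions, each satisfying the condition of Step 1.

*Step 3: summation.* Sum (S.7) over $j\le j_0=\lfloor\log_2n\rfloor$. The total is at most $Ca\sqrt{H\Lambda}$. By (S.8) and (S.1), $\operatorname{TV}(P_{F_{j_0}},P_{F^*})\le Ca/\sqrt n$. This proves (i).

*Proof of (ii).* For the lower bound, apply (i) to $F(u)=\kappa Tu/4$ and $G(u)=\kappa T|u-1/2|/2$. Both are uniformly distributed on $[0,\kappa T/4]$ and are $(\kappa T/2)$-Lipschitz. The first is a null trend, and the second has a slope change of size $\kappa$ at $T/2$.

For the upper bound, let $q=\lfloor(R-1)/2\rfloor$ and
$$
W=\frac1{2q}\Bigl(\sum_{t=1}^TX_t-\sum_{t=q+1}^{T-q}X_t\Bigr)-\frac1T\sum_{t=1}^TX_t.
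$$
The two distinct sums are obtained by pooling a kernel of size one and a kernel of size $2q+1$ that selects its central entry. Two hidden units then compute $|W|$.

By symmetry, $W$ vanishes on affine trends. Its variance is at most $1/(2q)$. On the sequence $(t-\tau)_+$ its value is at least
$$
\frac{T-\tau}2-\frac{q-1}4-\frac{(T-\tau+1)^2}{2T}\ge\frac{\tau(T-\tau)}{2T}-\frac q4-1\ge\frac T{16}.
$$
Thresholding $|W|$ at a large multiple of $R^{-1/2}$ therefore has risk at most $\alpha$ when $\kappa\ge C_\alpha/(T\sqrt R)$. ∎

### S.2.3 Proof of Theorem 3 (arbitrary events)

*Proof.* Constants in this proof may depend on $\eta$. Put $\omega=\gamma\ell/R$, which we may assume to be small. A constant $\psi$ shows that $\gamma\ge n^{-1/2}$. Hence $n\ge\omega^{-2}$ and $\ell\le\omega^2T$. Rescaling $\psi$ shows that, for $s\ge1$, $0\le\psi\le1$ and any fragment $K$,
$$
\mathbb E\psi(X_K)^2\le s/n\quad\Longrightarrow\quad\mathbb E\psi(Z_K)\le\sqrt s\,\gamma. \tag{S.9}
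$$
By Jensen's inequality, (S.9) remains true if $\psi$ also depends on independent random variables. Let $w=\lceil\eta R\rceil$, so that $w+R-1\le(1+\eta)R$. All translations below are by multiples of the period.

*Step 1: the max features rarely change.* Split the starting points of the patches that meet $I$ into at most $C\ell/R$ runs of length at most $w$. The patches of one run cover an interval $K'$ of length at most $(1+\eta)R$. The window contains at least $cn$ disjoint translates of $K'$ that avoid $I\cup K'$.

Fix a max feature. Let $V$ be its largest score on the run, and let $V'$ be its largest score on the translated runs. Exchangeability gives $\mathbb P\{V(\mathbf X)>V'\}\le C/n\le C\gamma$. By (S.9) with $K=K'\cap I$, we also have $\mathbb P\{V(\mathbf X^Z)>V'\}\le C\gamma$.

If neither event occurs for any run, then in both windows the feature equals its maximum over the patches that avoid $I$. The vector $\mathbf M$ of max features thus satisfies
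$$
\mathbb P\{\mathbf M(\mathbf X)\ne\mathbf M(\mathbf X^Z)\}\le Cm\omega. \tag{S.10}
$$

*Step 2: reduction to one threshold.* Once the activation pattern of the earlier units is fixed, each preactivation of the head is affine in the features. Hence $h$ is determined by at most $2^{D+1}$ indicators $\mathbb I\{F>0\}$. Each has $F=S+L(\mathbf M)$, where $S$ is a sum feature and $L$ is affine. It suffices to show that one such indicator differs between $\mathbf X$ and $\mathbf X^Z$ with probability at most $C(m+1)\omega^{1/3}$.

Let $\Delta_K(z)$ be the change in $S(\mathbf X)$ when $X_K$ is replaced by $z_K$. With $\mathbf X'$ an independent copy of $\mathbf X$, define
$$
v(\lambda)=\max_{K\text{ a fragment}}\mathbb E\min\{\Delta_K(\mathbf X')^2/\lambda^2,1\}.
$$
This function is continuous on $(0,\infty)$ and tends to zero at infinity.

*Step 3: the event as a sum of fragments.* Split $I$ into at most $C\ell/R$ consecutive intervals $I_i$ of length at most $w$. Let $K_i$ consist of $I_i$ and the points of $I$ within distance $R-1$ to its left. Insert $Z$ from left to right. The effect of the $i$th insertion depends only on coordinates within distance $R-1$ of $I_i$. Therefore
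$$
S(\mathbf X^Z)-S(\mathbf X)=\sum_i\{\Delta_{K_i}(Z)-\Delta_{K_i\setminus I_i}(Z)\}.
$$
Suppose $v(\lambda)\le1/(\omega n)$. Applying (S.9) to $\min\{|\Delta_K|/\lambda,1\}$ for each term, and then Markov's inequality, gives
$$
\mathbb P\{|S(\mathbf X^Z)-S(\mathbf X)|>\lambda\}\le C(\ell/R)\,\omega^{-1/2}\gamma=C\omega^{1/2}. \tag{S.11}
$$
If $v(\lambda)\le1/(\omega n)$ for every $\lambda>0$, let $\lambda\downarrow0$ and conclude by (S.10). Otherwise fix $\lambda$ with $v(\lambda)=1/(\omega n)$, and let $K$ attain the maximum.

*Step 4: the null score is rarely near the threshold.* Choose $N_1\ge cn$ translates of $K$ whose $(R-1)$-neighbourhoods are disjoint and lie in the window. Select $N=\lceil\omega^{1/3}N_1\rceil$ of them uniformly at random. Obtain $\mathbf X''$ by replacing $\mathbf X$ with $\mathbf X'$ on the selected translates. The pair $(\mathbf X,\mathbf X'')$ is exchangeable.

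A max feature can decrease only if its first maximising patch meets a selected translate. This has probability at most $N/N_1$. By exchangeability,
$$
\mathbb P\{\mathbf M(\mathbf X'')\ne\mathbf M(\mathbf X)\}\le2mN/N_1\le Cm\omega^{1/3}.
$$

Given $\mathbf X$ and the selection, $S(\mathbf X'')-S(\mathbf X)$ is a sum of $N$ independent terms $Y_i$. Esseen's (1968) inequality states that, for independent $Y_i$ with independent copies $Y_i'$,
$$
\sup_x\mathbb P\Bigl(\Bigl|\sum_iY_i-x\Bigr|\le\lambda\Bigr)\le CU^{-1/2},\qquad U=\sum_i\mathbb E\min\{(Y_i-Y_i')^2/\lambda^2,1\}.
$$
We apply it conditionally. For each selection, $U$ is then a sum of $N$ independent $[0,1]$-valued functions of $\mathbf X$. Each has mean $v(\lambda)$, because $Y_i-Y_i'$ has the law of $\Delta_K(\mathbf X')$ after averaging over $\mathbf X$. Thus $\mathbb EU\ge c\omega^{-2/3}$, and Chebyshev's inequality gives $\mathbb P(U<\mathbb EU/2)\le C\omega^{2/3}$.

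It follows that $|S(\mathbf X'')+L(\mathbf M(\mathbf X))|\le\lambda$ with probability at most $C\omega^{1/3}$. Hence
$$
\mathbb P\{|F(\mathbf X)|\le\lambda\}=\mathbb P\{|F(\mathbf X'')|\le\lambda\}\le C(m+1)\omega^{1/3}. \tag{S.12}
$$
Outside the events in (S.10)–(S.12), $F(\mathbf X)$ and $F(\mathbf X^Z)$ have the same sign. ∎

### S.2.4 Proof of Theorem 4 (transient shift)

*Proof.* Define $E(s)=1/2-s$ for $0\le s\le1/4$ and $E(s)=(1-\sqrt s)^2$ for $1/4<s<1$. This function is continuous and strictly decreasing, and $E(\rho^*(\beta))=1-\beta$. Let $\bar\Phi$ be the standard normal upper tail.

*(i)* Place the event at the centre of the window. Choose $\eta\in(0,1]$ with $r'=(1+\eta)r<\rho^*(\beta)$. The likelihood ratio of a fragment is $L=\exp(bG-b^2/2)$, where $G$ is standard normal under the null and $b^2=2s\log n$ for some $s\le r'$.

Let $\psi$ be as in the definition of $\gamma$. If $s\le1/4$, the Cauchy–Schwarz inequality gives $\mathbb E(L\psi)\le n^{-1/2}e^{b^2/2}=n^{-E(s)}$. If $s>1/4$, split at $G=u=\sqrt{2\log n}$ to obtain
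$$
\mathbb E(L\psi)\le\bar\Phi(u-b)+n^{-1/2}\{e^{b^2}\bar\Phi(2b-u)\}^{1/2}\le2n^{-E(s)}.
$$
Thus $\gamma\ell/R\le n^{1-\beta-E(r')+o(1)}$. Since $E(r')>1-\beta$, Theorem 3 proves (i).

*(ii)* Let $G_i$ be the sum over the $i$th complete block of length $R$, divided by $\sqrt R$. We use a smoothed version of the exceedance count in Donoho and Jin (2004),
$$
W=\sum_i\{(G_i-u)_+-(G_i-u-1)_+\}.
$$
This is a sum feature of a ReLU CNN with two channels, and it is nondecreasing in each $G_i$. We may therefore reduce the signal so that $\rho^*(\beta)<r<1$, exactly $\lfloor\ell/R\rfloor-1$ of the $G_i$ have mean $b=\sqrt{2r\log n}$, and the others have mean zero.

Take $q=\min(4r,1)$ and $u=\sqrt{2q\log n}$. Under the null, $\operatorname{Var}W\le\mathbb EW\le n^{1-q}$. Under the alternative, the mean increases by
$$
\mu\ge(\lfloor\ell/R\rfloor-1)\{\bar\Phi(u+1-b)-\bar\Phi(u)\}=n^{1-\beta-(\sqrt q-\sqrt r)^2+o(1)},
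$$
and the variance is at most $n^{1-q}+\mu$. Since
$$
(\sqrt q-\sqrt r)^2+(1-q)/2=E(r)<1-\beta,
$$
we have $\mu/n^{(1-q)/2}\to\infty$. By Chebyshev's inequality, thresholding at the null mean plus $\mu/2$ has risk $o(1)$. ∎

### S.2.5 Proof of Theorem 5 (architecture size)

*Proof of (i).* Put $x=RH/T$. At the stated signal sizes, Theorem 1(i) bounds $1-\operatorname{risk}(h)$ by $CK^2\sqrt x+CK\sqrt x\log(e+1/x)$. For the slope, the pair of trends in the proof of Theorem 2(ii) gives the bound $CK\sqrt{x\log(e+1/x)}$. Both tend to zero.

*Proof of (ii).* The network reassembles the series from overlapping pieces, as in sequencing by hybridisation (Dyer et al., 1994). Let $q=\lfloor R/2\rfloor$ and $N=\lfloor T/q\rfloor\ge40$. Let $A_i$ be the mean of the $i$th block of length $q$, and define its *key* by $k_i=\lfloor T^4A_i\rfloor$.

Let $\mathcal E$ be the event that the keys are distinct, every $|A_i|\le T$, and every $T^4A_i$ is at distance at least $T^{-2}$ from the integers. The variables $T^4A_i$ are independent Gaussians with densities bounded by $T^{-7/2}$. A union bound gives $\mathbb P(\mathcal E^c)\le C/T$.

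*Step 1: collecting adjacent pairs.* On $\mathcal E$, encode each *record* $(k_i,k_{i+1})$ as an integer $z\in\Omega=\{0,\ldots,2^B-1\}$ by concatenating binary expansions, where $B=O(\log T)$. Let $m=\lceil11N\log T\rceil$. For permutations $\pi_1,\ldots,\pi_m$ of $\Omega$, use the local scores $2^B\pi_j(z)+z$.

On $\mathcal E$, the pair $(A_i,A_{i+1})$ lies in one of finitely many disjoint closed rectangles, on each of which these scores are constant. The scores are thus computed exactly by one layer with kernel size $2q$ and stride $q$, followed by ReLU layers with kernel size one. The last $B$ bits of each max feature form a record.

For independent uniform permutations, these are independent uniform draws from the $N-1$ records, as in min-wise sampling (Broder, 1997). Some record is missed with probability at most $Ne^{-m/N}\le T^{-10}$. The model has $O(T^5)$ laws with $\theta_L,\theta_R\in T^{-2}\mathbb Z$. We can therefore fix permutations for which the probability of a miss on $\mathcal E$ is $O(T^{-5})$ under all these laws. By (S.1), every other law in the model is within total variation $T^{-3/2}$ of one of them. So $\mathcal E$ holds and all records are collected with probability $1-O(1/T)$, uniformly over the model.

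*Step 2: ordering the records.* The head extracts the bits of each feature using a polylogarithmic number of ReLU units, and then simulates a Boolean circuit. Batcher's (1968) network sorts $L$ words using $O(L\log^2L)$ comparisons in depth $O(\log^2L)$. Sorting, blanking repetitions and sorting again leaves the $N-1$ distinct records.

We order them by pointer doubling (Wyllie, 1979). For $d=1,2,4,\ldots$, maintain an unordered list of the triples
$$
(k_i,\ k_{\min(i+d,N)},\ \min(d,N-i)),\qquad i<N.
$$
To double $d$, make two copies of each triple, labelled by its first and second entries, respectively, and sort by label. Apart from $k_N$, each label occurs at most once in each kind of copy. A copy labelled by a second entry other than $k_N$ is therefore adjacent to the triple that begins with this entry. Replace its second entry by that of its neighbour, and add their third entries. A further sort discards the copies labelled by first entries.

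After $\lceil\log_2N\rceil$ rounds the third entry is $N-i$. A final sort gives $k_1,\ldots,k_{N-1}$ in order.

*Step 3: testing.* Compare the averages of the first and last $\lfloor N/5\rfloor$ of these keys. Since $N\ge40$, the corresponding blocks lie in the first and last quarters of the window. The difference, divided by $T^4$, is within $T^{-4}$ of a Gaussian variable with mean $\theta_L-\theta_R$ and variance at most $C/T$. Thresholding its absolute value has risk at most $\alpha$ for $\delta\ge C_\alpha T^{-1/2}$ and large $T$.

The circuit has $O(N\log^CT)$ gates and depth $O(\log^CT)$. Each gate needs a bounded number of ReLU units, and carrying values between layers multiplies the size by at most the depth. Hence $H\le C(T/R)\log^CT$. ∎
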